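\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hmargin={1.0in,1.0in},vmargin={1.2in,1.2in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hr}{\widehat{\rho}}

\title{Diagnostic Checking for Wasserstein Autoregression:\\ A Short Proof via Inverse Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dai2025} base two portmanteau tests for the first-order autoregressive transport map model on a central limit theorem for residual autocorrelations, with and without sample splitting. We give a short, self-contained proof of this theorem for every nonzero coefficient $\alpha_0\in(-1,1)$, after correcting one time index in its covariance matrix. The proof rests on the fact that the inverse of a residual map is affine in the coefficient on each side of zero. We assume nondegenerate i.i.d.\ innovations with identity mean, and continuous maps that are strictly increasing if $\alpha_0\le0$. The contraction condition and the derivative moment condition of the original statement are not needed. At $\alpha_0=0$, which that statement includes, the same argument gives the limit law. It is not centered normal unless the checking sample is negligible relative to the estimation sample.
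\end{abstract}

\section{Introduction}

Many time series, such as yearly records of mortality or temperature, consist of one probability distribution per period. Distributions do not form a vector space, so an autoregression for such data needs a substitute for linear operations. \citet{zhang2022} and \citet{chen2023} find one in a tangent space of the Wasserstein space. \citet{zhu2023} instead contract and compose optimal transport maps, which leads to the autoregressive transport map (ATM) model. \citet{ghodrati2024} enlarge that model by a functional parameter.

A fitted time series model is usually checked through its residual autocorrelations, whose limit law is affected by parameter estimation \citep{box1970,mcleod1978}. \citet{davis2025} computed this effect for scalar series when estimation and checking use different, possibly overlapping, parts of the sample. \citet{dai2025}, henceforth DJLS, carried both theories over to the first-order ATM model. Their main result, Theorem~4.2, asserts joint asymptotic normality of the residual autocorrelations for a general split, and contains their full-sample Theorem~4.1. They assume a geometric moment contraction, determine the sign of the coefficient with a concentration inequality of \citet{wu2004}, and work with the pointwise derivative of the residual map under a uniform second moment bound. The version of DJLS available to us contains no proofs, so our comparison is with these tools and hypotheses, which its text names. We know of no other proof.

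This article gives a proof that uses none of the three. Our hypotheses are that the innovations are i.i.d., nondegenerate and centered at the identity, and that the observed maps are continuous, and strictly increasing if the true coefficient $\alpha_0\in(-1,1)$ is nonpositive. DJLS either assume these properties or presuppose them in their definitions. There are three simplifications.

(a) We never differentiate a residual map. Its inverse is affine in the coefficient on each side of zero, and the inner product of two maps can be written through the maximum of their inverses. Each term of a residual autocovariance is therefore Lipschitz in the coefficient, with an absolute constant, and differentiable at a nonzero $\alpha_0$. Bounded convergence then disposes of the remainder.

(b) A map and its inverse are equally far from the identity. Hence the estimator just takes the larger in modulus of two least squares slopes, and for $\alpha_0\ne0$ the ergodic theorem shows that it takes the right one.

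(c) The contraction condition holds automatically, because a random monotone map with identity mean preserves distances on average.

The statement in DJLS needs two corrections. One time index in the covariance matrix is off by one, evidently by misprint (Remark~\ref{rem:index}). More substantially, the statement is false at $\alpha_0=0$, except when the checking sample is negligible relative to the estimation sample. Theorem~\ref{thm:zero} gives the true limit there, so that Theorems~\ref{thm:split} and~\ref{thm:zero} together cover every coefficient and every split allowed by DJLS.

Several ingredients are borrowed. The plan of a first-order expansion followed by a joint central limit theorem is that of \citet{mcleod1978} and \citet{davis2025}. The maximum formula in (a) is a form of the identity between the Cram\'er and energy distances \citep{szekely2013}. Controlling a remainder by a Lipschitz bound and differentiability at one point is standard; see \citet[Lemma~19.31]{vaart1998}. \citet{zhu2023} state the strict Cauchy--Schwarz inequality behind (b). They also reduce the contraction condition to a mean Lipschitz bound on the innovations, and (c) only adds that the constant in this bound is always one.

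We use the following notation. The inner product and norm of $L^2[0,1]$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, the norm of $L^1[0,1]$ is $\|\cdot\|_1$, and $\id$ is the identity map. The arrows $\to_p$ and $\to_d$ and the symbols $o_p$ and $O_p$ have their usual meanings. Proofs are collected in the Appendix.

\section{Background on transport maps and their inverses}

Optimal transport maps between distributions on a compact interval are monotone. We take the interval to be $[0,1]$, since an affine change of scale alters neither the estimator, nor the autocorrelations, nor their limiting covariance matrix. Let $\mathcal T$ be the set of nondecreasing maps of $[0,1]$ that fix $0$ and $1$, and let $\mathcal T_c$ be the subset of continuous maps. The inverse $T^{-1}\in\mathcal T$ is given on $(0,1)$ by the left-continuous function $T^{-1}(u)=\inf\{x:T(x)\ge u\}$. A map $T\in\mathcal T_c$ is a continuous distribution function with quantile function $T^{-1}$. Thus, for $0<u<1$ and bounded measurable $h$,
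\begin{equation}\label{eq:quantile}
T^{-1}(u)\le x\iff u\le T(x),\qquad T\circ T^{-1}=\id,\qquad \int_0^1h(T^{-1}(v))\dd v=\int h\dd T .
\end{equation}
The $\alpha$-contraction of \citet{zhu2023} is
\[
\alpha\odot T=\begin{cases}\id+\alpha(T-\id),&0\le\alpha<1,\\ \id+\alpha(\id-T^{-1}),&-1<\alpha\le0.\end{cases}
\]
The first lemma compares the two directions in this definition.

\begin{lem}\label{lem:reflect}
If $T\in\mathcal T_c$, then $\|T-\id\|=\|\id-T^{-1}\|$. If also $T\ne\id$, then
\[
0\le\ip{T-\id}{\id-T^{-1}}<\|T-\id\|^2 .
\]
\end{lem}

The second lemma takes the place of all smoothness and moment conditions. Derivatives at an endpoint of an interval are one-sided.

\begin{lem}\label{lem:key}
For $t$ in an interval containing $0$, let $F_t,H_t\in\mathcal T_c$ satisfy $F_t^{-1}=F_0^{-1}+tp$ and $H_t^{-1}=H_0^{-1}+tq$, where $p$ and $q$ are functions with $|p|,|q|\le1$. Then $c(t)=\ip{F_t-\id}{H_t-\id}$ is $3$-Lipschitz, and it is differentiable at $0$ with
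\[
c'(0)=-\ip{p}{(H_0-\id)\circ F_0^{-1}}-\ip{q}{(F_0-\id)\circ H_0^{-1}} .
\]
\end{lem}

\section{ATM model and estimation}

In this section we set out the model, show that it is ergodic, and linearize the estimator of its coefficient.

\subsection{Autoregressive Transport Map model}

The ATM(1) model with coefficient $\alpha_0\in(-1,1)$ is the recursion
\begin{equation}\label{eq:model}
T_i=T_{\epsilon_i}\circ A_{i-1},\qquad A_i=\alpha_0\odot T_i,\qquad i\in\mathbb Z,
\end{equation}
for random elements $T_i$ and $T_{\epsilon_i}$ of $\mathcal T$. Write $e_i=T_{\epsilon_i}-\id$ and $\mathcal F_i=\sigma(T_j,T_{\epsilon_j}:j\le i)$.

\begin{ass}\label{ass}
{\rm(i)} The innovations $T_{\epsilon_i}$ are i.i.d., $T_{\epsilon_i}$ is independent of $\mathcal F_{i-1}$, $\E e_i(x)=0$ for all $x$, and $\sigma_1^2:=\E\|e_0\|^2>0$.
{\rm(ii)} Almost surely each $T_i$ is continuous, and it is strictly increasing if $\alpha_0\le0$.
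\end{ass}

This asks no more than DJLS do. Their covariance matrix divides by $\sigma_1^4$. It is also defined through their equation~(6), which differentiates $T_i$ and, for nonpositive coefficients, $T_{i-1}^{-1}$. Part (ii) retains only the continuity of those maps.

\begin{pro}\label{pro:ergodic}
Let $\phi_i(S)=T_{\epsilon_i}\circ[\alpha_0\odot S]$. Under Assumption~\ref{ass},
\begin{equation}\label{eq:contract}
\E\|\phi_i(S)-\phi_i(\widetilde S)\|_1=|\alpha_0|\,\|S-\widetilde S\|_1,\qquad S,\widetilde S\in\mathcal T .
\end{equation}
Moreover, $T_i$ is a fixed measurable function of $(T_{\epsilon_i},T_{\epsilon_{i-1}},\dots)$, so the sequence $(T_i,T_{\epsilon_i})$ is stationary and ergodic.
\end{pro}

Iterating \eqref{eq:contract} gives the contraction condition in Assumption~3.1 of DJLS, with $C=1$ and any $r\in(|\alpha_0|,1)$.

To treat both signs at once, put $D_i^+=T_i-\id$ and $D_i^-=\id-T_i^{-1}$, and let
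\[
(D_i,J)=(D_i^+,[0,1))\ \text{ if }\alpha_0>0,\qquad (D_i,J)=(D_i^-,(-1,0])\ \text{ if }\alpha_0<0 .
\]
If $\alpha_0=0$, either choice is allowed. For $\alpha\in J$, the map $\alpha\odot T_i=\id+\alpha D_i$ is a convex combination of $\id$, with positive weight, and an element of $\mathcal T_c$. It is therefore an increasing homeomorphism of $[0,1]$. In particular, $T_{\epsilon_i}=T_i\circ A_{i-1}^{-1}\in\mathcal T_c$.

\subsection{Estimation}

Let $\ha_\pm$ minimize $L_\pm(\alpha)=\sum_{i=2}^n\|D_i^+-\alpha D_{i-1}^\pm\|^2$ over $\alpha\in\mathbb R$. The estimator of \citet{zhu2023}, which DJLS adopt, is $\ha_n=\ha_+$ if $L_+(\ha_+)\le L_-(\ha_-)$, and $\ha_n=\ha_-$ otherwise. Define
\[
\Xi=\E\|D_0^+\|^2=\E\|D_0^-\|^2,\qquad \kappa=\Xi^{-1}\E\ip{D_0^+}{D_0^-},\qquad \zeta_i^\pm=\Xi^{-1}\ip{e_i\circ A_{i-1}}{D_{i-1}^\pm}.
\]
Here $\Xi>0$, because $T_{-1}=T_0=\id$ forces $e_0=0$. Lemma~\ref{lem:reflect} shows that the two expressions for $\Xi$ agree and that $0\le\kappa<1$. By Assumption~\ref{ass}(i), the $\zeta_i^\pm$ are bounded martingale differences for $(\mathcal F_i)$. We write $\zeta_i$ for the one whose superscript is that of $D_i$. Since $e_i\circ A_{i-1}=T_i-\alpha_0\odot T_{i-1}$, this is the variable called $m_{i-1}(\alpha_0)$ in DJLS.

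\begin{thm}\label{thm:alpha}
Under Assumption~\ref{ass}, if $\alpha_0\neq0$, then
\[
\sqrt n(\ha_n-\alpha_0)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_p(1)=O_p(1).
\]
\end{thm}

This is the expansion in Theorem~3.1 of DJLS. Its proof also shows that, whatever the value of $\alpha_0$,
\begin{equation}\label{eq:psi}
\ha_n=\psi(\ha_+,\ha_-),\qquad\text{where }\ \psi(a,b)=\begin{cases}a,&|a|\ge|b|,\\ b,&|a|<|b|.\end{cases}
\end{equation}

\section{Diagnostic Tests}

We first describe how the residuals depend on the coefficient. We then state the limit theorems for the full sample and for a split sample, and finally turn to $\alpha_0=0$.

\subsection{Residuals and autocorrelation functions}

The residual map at a trial value $\alpha$, and its lag-$k$ product, are
\[
G_i(\alpha)=T_i\circ[\alpha\odot T_{i-1}]^{-1},\qquad c_{i,k}(\alpha)=\ip{G_{i-k}(\alpha)-\id}{G_i(\alpha)-\id}.
\]
Thus $G_i(\alpha_0)=T_{\epsilon_i}$ and $c_{i,k}(\alpha_0)=\ip{e_{i-k}}{e_i}$. Put $B_i=D_i\circ A_i^{-1}$, so that $|B_i|\le1$. Since $T_i^{-1}=A_{i-1}^{-1}\circ T_{\epsilon_i}^{-1}$, we have the exact identity
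\begin{equation}\label{eq:affine}
G_i(\alpha)^{-1}=[\alpha\odot T_{i-1}]\circ T_i^{-1}=T_{\epsilon_i}^{-1}+(\alpha-\alpha_0)\,B_{i-1}\circ T_{\epsilon_i}^{-1},\qquad\alpha\in J .
\end{equation}
The inverse residual is affine in $\alpha$, as Lemma~\ref{lem:key} requires.

\begin{pro}\label{pro:slope}
Under Assumption~\ref{ass}, almost surely each $c_{i,k}$, $k\ge0$, is $3$-Lipschitz on $J$ and differentiable at $\alpha_0$ within $J$. For $k\ge1$,
\[
\E c_{i,k}'(\alpha_0)=-\E\ip{e_0}{B_{k-1}}=:\mu_{1k}.
\]
\end{pro}

\subsection{Portmanteau Test}

Fix $K\ge1$. Let $\hr_n\in\mathbb R^K$ be the vector of residual autocorrelations
\[
\hr_n(k)=\frac{\sum_{i=k+1}^nc_{i,k}(\ha_n)}{\sum_{i=1}^nc_{i,0}(\ha_n)},\qquad 1\le k\le K .
\]
Since $|c_{i,k}|\le1$, the one term in each sum that involves the unobserved $T_0$ may be kept or dropped. Statistics may be defined arbitrarily when a denominator vanishes or the estimate falls outside $(-1,1)$, as these events have probability tending to zero. Set
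\begin{gather*}
W_i=(\ip{e_{i-1}}{e_i},\dots,\ip{e_{i-K}}{e_i})^\top,\qquad \sigma_2^4=\E[\ip{e_0}{e_1}^2],\\
M_1=(\mu_{11},\dots,\mu_{1K})^\top,\qquad M_2=(\mu_{21},\dots,\mu_{2K})^\top=\E[W_0\zeta_0].
\end{gather*}
Note that $\sigma_2^4=\iint\{\E[e_0(x)e_0(y)]\}^2\dd x\dd y>0$, because the covariance kernel is continuous and its diagonal integrates to $\sigma_1^2$.

\begin{thm}\label{thm:port}
Under model \eqref{eq:model} and Assumption~\ref{ass}, if $\alpha_0\ne0$, then $\sqrt n\,\hr_n\to_d\mathcal N(\mathbf 0,\Sigma_K)$, where
\[
\Sigma_K=\sigma_1^{-4}\left\{\sigma_2^4I_K+M_1M_2^\top+M_2M_1^\top+\E[\zeta_0^2]M_1M_1^\top\right\}.
\]
\end{thm}

The next two remarks match these constants with those of DJLS.

\begin{rem}
DJLS define $\mu_{1k}$ as $\E\int e_0(x)g_k(\alpha_0,x)\dd x$, where $g_k$ is the pointwise derivative of $G_k$ in $\alpha$. In our notation, their formula (6) and the chain rule give
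\[
g_k(\alpha_0,x)=-\frac{T_k'(z)D_{k-1}(z)}{A_{k-1}'(z)}\bigg|_{z=A_{k-1}^{-1}(x)}=-T_{\epsilon_k}'(x)B_{k-1}(x).
\]
A differentiable monotone map is absolutely continuous, so their constant is $-\E\int e_0B_{k-1}\dd T_{\epsilon_k}$. By the proof of Proposition~\ref{pro:slope}, this equals ours. The same computation applies with almost-everywhere derivatives when $T_{\epsilon_k}$ and $A_{k-1}$ are absolutely continuous.
\end{rem}

\begin{rem}\label{rem:index}
In the notation of DJLS, our $\mu_{2k}$ is $\E[\ip{e_0}{e_k}m_{k-1}(\alpha_0)]$, whereas they print $m_k(\alpha_0)$. Read literally, their $M_2$ is always zero, because $m_k(\alpha_0)=\zeta_{k+1}$ has mean zero given $\mathcal F_k$. The cross term in $\Sigma_K$ does not vanish in general, however. Fix a nondegenerate law of $\Lambda$-Lipschitz innovations. For $0<\alpha_0<1/\Lambda$ each $\phi_i$ preserves the Lipschitz bound $\Lambda/(1-\alpha_0\Lambda)$, so the stationary solution satisfies Assumption~\ref{ass}. As $\alpha_0\downarrow0$, the bound $|A_i-\id|\le\alpha_0$ shows that $D_0$ and $B_0$ tend uniformly to $e_0$. Hence $\mu_{11}\to-\sigma_1^2\neq0$ and $\mu_{21}\to\sigma_2^4/\sigma_1^2\ne0$. The shifted index is thus necessary, and it agrees with the timing in \citet{davis2025}.
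\end{rem}

\subsection{Sample Splitting Approach}

Now estimate $\alpha_0$ from the first $f_n\le n$ observations and check the fit on the last $l_n\le n$. Let $\hr_n^{\,S}\in\mathbb R^K$ have entries
\[
\hr_n^{\,S}(k)=\frac{\sum_{i=n-l_n+k+1}^nc_{i,k}(\ha_{f_n})}{\sum_{i=n-l_n+1}^nc_{i,0}(\ha_{f_n})}.
\]
As in DJLS, the split is only required to satisfy
\begin{equation}\label{eq:split}
\min\{f_n,l_n\}\to\infty,\qquad \frac{l_n}{f_n}\to k_{ra}<\infty,\qquad \frac{\max\{0,f_n+l_n-n\}}{f_n}\to k_{ov}.
\end{equation}
The main theorem is the following extension of Theorem~\ref{thm:port}.

\begin{thm}\label{thm:split}
Under model \eqref{eq:model}, Assumption~\ref{ass} and \eqref{eq:split}, if $\alpha_0\ne0$, then $\sqrt{l_n}\,\hr_n^{\,S}\to_d\mathcal N(\mathbf 0,\Sigma_K^S)$, where
\[
\Sigma_K^S=\sigma_1^{-4}\left\{\sigma_2^4I_K+k_{ov}(M_1M_2^\top+M_2M_1^\top)+k_{ra}\E[\zeta_0^2]M_1M_1^\top\right\}.
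\]
If in addition $M_2=-\E[\zeta_0^2]M_1$, then
\[
\Sigma_K^S=\sigma_1^{-4}\left\{\sigma_2^4I_K+(k_{ra}-2k_{ov})\E[\zeta_0^2]M_1M_1^\top\right\}.
\]
\end{thm}

The chi-square limits follow as usual. If $\Sigma_K^S$ is nonsingular and $\widehat\Sigma\to_p\Sigma_K^S$, then $l_n(\hr_n^{\,S})^\top\widehat\Sigma^{-1}\hr_n^{\,S}\to_d\chi_K^2$. Under the additional condition on $M_2$, which is a hypothesis here as in DJLS, the split $f_n=\lfloor n/2\rfloor$, $l_n=n$ gives $\Sigma_K^S=\sigma_1^{-4}\sigma_2^4I_K$. By the Lipschitz bound and the ergodic theorem, the averages of $c_{i,0}(\ha_{f_n})$ and $c_{i,1}(\ha_{f_n})^2$ are consistent for $\sigma_1^2$ and $\sigma_2^4$.

\subsection{The Zero Coefficient}

When $\alpha_0=0$, both slopes in \eqref{eq:psi} tend to zero, and the two one-sided values of $\mu_{11}$ differ. Let $(W,Z_+,Z_-)$ be a centered Gaussian vector in $\mathbb R^K\times\mathbb R^2$ such that, for $s,s'\in\{+,-\}$,
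\[
\E[WW^\top]=\sigma_2^4I_K,\qquad \E[WZ_s]=k_{ov}\E[W_0\zeta_0^s],\qquad \E[Z_sZ_{s'}]=k_{ra}\E[\zeta_0^s\zeta_0^{s'}],
\]
and let $Z=\psi(Z_+,Z_-)$.

\begin{thm}\label{thm:zero}
Under model \eqref{eq:model}, Assumption~\ref{ass} and \eqref{eq:split}, if $\alpha_0=0$, then
\[
\sqrt{l_n}\,\hr_n^{\,S}\to_d\sigma_1^{-2}W-\{\max(Z,0)+\kappa\min(Z,0)\}\,(1,0,\dots,0)^\top .
\]
If $k_{ra}>0$, the first coordinate of the limit has mean $-(1-\kappa)\E|Z|/2<0$.
\end{thm}

If $k_{ra}=0$, then $k_{ov}=0$ and $Z=0$, so the conclusion of Theorem~\ref{thm:split} still holds. If $k_{ra}>0$, as for the full sample and the half split, the limit is not centered normal for any innovation law satisfying Assumption~\ref{ass}. The restriction $\alpha_0\neq0$ therefore cannot be removed from Theorems~\ref{thm:port} and~\ref{thm:split}.

\appendix
\section{Proofs}

We use two classical limit theorems.

\smallskip\noindent\emph{Ergodic theorem.} A fixed measurable function of the shifts of an i.i.d.\ sequence is stationary and ergodic. If $(X_i)$ is bounded, stationary and ergodic, then $\E|\sum_{i=1}^m(X_i-\E X_0)|=o(m)$. By stationarity, it follows that $N_n^{-1}\sum_{i\in\mathcal I_n}(X_i-\E X_0)\to_p0$ for any blocks $\mathcal I_n$ of consecutive integers with $|\mathcal I_n|\le N_n\to\infty$.

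\smallskip\noindent\emph{Martingale central limit theorem} \citep[Theorem~3.2, with the Cram\'er--Wold device]{hall1980}. Let $X_{n1},\dots,X_{nn}$ be vector martingale differences for $(\mathcal F_i)$, with $|X_{ni}|\le b_n$ for constants $b_n\to0$. If $\sum_iX_{ni}X_{ni}^\top\to_p\Gamma$ for a nonrandom matrix $\Gamma$, then $\sum_iX_{ni}\to_d\mathcal N(\mathbf 0,\Gamma)$.

\subsection{Proofs for Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
The function $D=T-\id$ is continuous, has bounded variation, and vanishes at $0$ and $1$. By \eqref{eq:quantile}, $\id-T^{-1}=D\circ T^{-1}$ and
\[
\|D\circ T^{-1}\|^2=\int D^2\dd T=\|D\|^2+\int D^2\dd D=\|D\|^2 .
\]
The inner product is nonnegative because $T(x)\ge x$ if and only if $T^{-1}(x)\le x$. By Cauchy--Schwarz it is at most $\|D\|^2$. Equality forces $D=D\circ T^{-1}$ almost everywhere, hence everywhere by left continuity. Every orbit $x_{j+1}=T^{-1}(x_j)$ then has constant steps $x_j-x_{j+1}=D(x_{j+1})=D(x_0)$. The orbit stays in $[0,1]$, so $D(x_0)=0$. Thus $T=\id$.
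\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:quantile}, $F_t(x)=\int_0^1\mathbb I\{F_t^{-1}(u)\le x\}\dd u$, and likewise for $H_t$. Multiplying and integrating over $x$ gives
\[
\ip{F_t}{H_t}=1-\int_0^1\!\!\int_0^1\max\left\{F_0^{-1}(u)+tp(u),\ H_0^{-1}(v)+tq(v)\right\}\dd u\dd v .
\]
The integrand is $1$-Lipschitz in $t$. Its derivative at $0$ is $p(u)$ where $F_0^{-1}(u)>H_0^{-1}(v)$, and $q(v)$ where the reverse strict inequality holds. Ties form a null set because $H_0^{-1}$ is injective. For fixed $u$, the first case occurs for a set of $v$ of measure $H_0(F_0^{-1}(u))$, and the second case is symmetric. So $\ip{F_t}{H_t}$ is $1$-Lipschitz and, by bounded convergence, has derivative
\[
-\ip{p}{H_0\circ F_0^{-1}}-\ip{q}{F_0\circ H_0^{-1}}
\]
at $0$. The same holds with either family replaced by the constant family $\id$, whose direction is zero. Now expand $c(t)=\ip{F_t}{H_t}-\ip{F_t}{\id}-\ip{\id}{H_t}+\|\id\|^2$.
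\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Proposition~\ref{pro:ergodic}]
Since $T_{\epsilon_i}$ is monotone with mean $\id$, we have $\E|T_{\epsilon_i}(a)-T_{\epsilon_i}(b)|=|a-b|$. The left side of \eqref{eq:contract} is therefore $\|\alpha_0\odot S-\alpha_0\odot\widetilde S\|_1$. This equals the right side, because $\|S^{-1}-\widetilde S^{-1}\|_1$ and $\|S-\widetilde S\|_1$ are both the area between the two graphs. Conditioning $m$ times gives
\[
\E\|T_i-\phi_i\circ\dots\circ\phi_{i-m+1}(\id)\|_1=|\alpha_0|^m\,\E\|T_{i-m}-\id\|_1\le|\alpha_0|^m .
\]
The bound is summable, so $T_i$ is almost surely the $L^1$ limit of $\phi_i\circ\dots\circ\phi_{i-m+1}(\id)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
By Lemma~\ref{lem:reflect}, $S_n=\sum_{i=2}^n\|D_{i-1}^\pm\|^2$ is the same for both signs, and $S_n/n\to_p\Xi>0$. Least squares gives $L_\pm(\ha_\pm)=\sum_{i=2}^n\|D_i^+\|^2-S_n\ha_\pm^2$, which proves \eqref{eq:psi}. The model reads $D_i^+=\alpha_0D_{i-1}+e_i\circ A_{i-1}$, so
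\begin{equation}\label{eq:slopes}
\ha_\pm=\frac1{S_n}\sum_{i=2}^n\ip{D_i^+}{D_{i-1}^\pm}=\frac{\alpha_0}{S_n}\sum_{i=2}^n\ip{D_{i-1}}{D_{i-1}^\pm}+\frac{\Xi}{S_n}\sum_{i=2}^n\zeta_i^\pm .
\end{equation}
The last sum is $O_p(\sqrt n)$, since its terms are bounded martingale differences. For the sign of $\alpha_0$, the first term on the right is exactly $\alpha_0$, so this slope has the stated expansion. The other slope tends in probability to $\kappa\alpha_0$ by the ergodic theorem. As $|\kappa\alpha_0|<|\alpha_0|$, rule \eqref{eq:psi} selects the former with probability tending to one.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Proposition~\ref{pro:slope}]
By \eqref{eq:affine}, Lemma~\ref{lem:key} applies to $F_t=G_{i-k}(\alpha_0+t)$ and $H_t=G_i(\alpha_0+t)$. It gives the Lipschitz bound and, after the substitution in \eqref{eq:quantile},
\[
c_{i,k}'(\alpha_0)=-\int e_iB_{i-k-1}\dd T_{\epsilon_{i-k}}-\int e_{i-k}B_{i-1}\dd T_{\epsilon_i}.
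\]
For $k\ge1$, everything here except $e_i$ and $T_{\epsilon_i}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the function $e_i$ has mean zero, and so the mean of the random measure $\mathrm dT_{\epsilon_i}$ is Lebesgue measure. Hence $\E[c_{i,k}'(\alpha_0)\mid\mathcal F_{i-1}]=-\ip{e_{i-k}}{B_{i-1}}$. Take expectations and use stationarity.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:port} and~\ref{thm:split}]
Theorem~\ref{thm:port} is the case $f_n=l_n=n$ of Theorem~\ref{thm:split}. Write $f=f_n$, $l=l_n$, $\ha=\ha_{f}$ and $\mathcal L=\{n-l+1,\dots,n\}$.

\emph{Step 1: linearization.} This step uses only that $\ha-\alpha_0=O_p(f^{-1/2})$. For $1\le k\le K$, let
\[
R_i(\delta)=\sup_{\alpha\in J,\ 0<|\alpha-\alpha_0|\le\delta}\left|\frac{c_{i,k}(\alpha)-c_{i,k}(\alpha_0)}{\alpha-\alpha_0}-c_{i,k}'(\alpha_0)\right| .
\]
By Proposition~\ref{pro:slope}, $R_i(\delta)\le6$ and $R_i(\delta)\to0$ almost surely as $\delta\downarrow0$. Hence $l^{-1}\sum_{i\in\mathcal L}R_i(f^{-1/4})$ has mean $\E R_0(f^{-1/4})\to0$. Also $|\ha-\alpha_0|\le f^{-1/4}$ with probability tending to one, and $l^{-1}\sum_{i\in\mathcal L}c_{i,k}'(\alpha_0)\to_p\mu_{1k}$ by the ergodic theorem. On the event $\{\ha\in J\}$ we obtain
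\[
\frac1{\sqrt l}\sum_{i\in\mathcal L}c_{i,k}(\ha)=\frac1{\sqrt l}\sum_{i\in\mathcal L}\ip{e_{i-k}}{e_i}+\sqrt l(\ha-\alpha_0)\{\mu_{1k}+o_p(1)\},
\]
where $\sqrt l(\ha-\alpha_0)=O_p(1)$ because $l/f$ is bounded. The sum on the left differs from the numerator of $\hr_n^{\,S}(k)$ by at most $K$. On the same event, $l^{-1}\sum_{i\in\mathcal L}c_{i,0}(\ha)$ is within $3|\ha-\alpha_0|$ of $l^{-1}\sum_{i\in\mathcal L}\|e_i\|^2\to_p\sigma_1^2$. Therefore
\begin{equation}\label{eq:linear}
\sigma_1^2\sqrt l\,\hr_n^{\,S}=\frac1{\sqrt l}\sum_{i\in\mathcal L}W_i+M_1\sqrt l(\ha-\alpha_0)+o_p(1)\qquad\text{on }\{\ha\in J\}.
\end{equation}

\emph{Step 2: joint normality.} The vectors
\[
X_{ni}=\begin{pmatrix}l^{-1/2}\,W_i\,\mathbb I\{i>n-l\}\\[2pt] l^{1/2}f^{-1}\,\zeta_i\,\mathbb I\{i\le f\}\end{pmatrix},\qquad1\le i\le n,
\]
are martingale differences bounded by a constant times $l^{-1/2}$. We have $\E[W_0W_0^\top]=\sigma_2^4I_K$, since given $e_0$ the coordinates of $W_0$ are independent and centered. Both indicators equal one for exactly $\max\{0,f+l-n\}$ consecutive indices. So the ergodic theorem and \eqref{eq:split} give
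\[
\sum_{i=1}^nX_{ni}X_{ni}^\top\to_p\Gamma=\begin{pmatrix}\sigma_2^4I_K&k_{ov}M_2\\ k_{ov}M_2^\top&k_{ra}\E[\zeta_0^2]\end{pmatrix},
\]
and hence $\sum_iX_{ni}\to_d\mathcal N(\mathbf 0,\Gamma)$.

Since $\alpha_0\ne0$ is interior to $J$, the event $\{\ha\in J\}$ has probability tending to one. By \eqref{eq:linear} and Theorem~\ref{thm:alpha},
\[
\sqrt l\,\hr_n^{\,S}=\sigma_1^{-2}(I_K,M_1)\sum_{i=1}^nX_{ni}+o_p(1).
\]
The limiting covariance is $\sigma_1^{-4}(I_K,M_1)\Gamma(I_K,M_1)^\top=\Sigma_K^S$. The last assertion follows by substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Keep the notation of the preceding proof, with $\ha_\pm$ computed from the first $f$ observations. For $\alpha_0=0$, \eqref{eq:slopes} gives $\ha_\pm=f^{-1}\sum_{i=1}^f\zeta_i^\pm+o_p(f^{-1/2})$. Thus $\ha=O_p(f^{-1/2})$, and \eqref{eq:linear} holds for each of the two choices of $(D_i,J)$. Now $T_i=T_{\epsilon_i}$, $B_i=D_i$ and $\Xi=\sigma_1^2$. So $\mu_{1k}=0$ for $k\ge2$ by independence, while $\mu_{11}=-\sigma_1^2$ for $J=[0,1)$ and $\mu_{11}=-\kappa\sigma_1^2$ for $J=(-1,0]$. With $Z_n=\sqrt l\,\ha=\psi(\sqrt l\,\ha_+,\sqrt l\,\ha_-)$, this yields
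\[
\sqrt l\,\hr_n^{\,S}=\frac1{\sigma_1^2\sqrt l}\sum_{i\in\mathcal L}W_i-\{\max(Z_n,0)+\kappa\min(Z_n,0)\}(1,0,\dots,0)^\top+o_p(1).
\]
Step~2, with $(\zeta_i^+,\zeta_i^-)^\top$ in place of $\zeta_i$, gives
\[
\Big(l^{-1/2}\sum_{i\in\mathcal L}W_i,\ \sqrt l\,\ha_+,\ \sqrt l\,\ha_-\Big)\to_d(W,Z_+,Z_-).
\]
The function $\psi(a,b)$ is continuous at the origin and off the line $a+b=0$. If $k_{ra}=0$, then $Z_\pm=0$ and the continuous mapping theorem applies.

If $k_{ra}>0$, it applies once we show that $Z_++Z_-$ has positive variance. This variance is $k_{ra}\Xi^{-2}\E[\ip{e_1}{Y}^2]$, where $Y=D_0^++D_0^-$. Let $N$ be the set of $w\in L^2[0,1]$ with $\ip{e_0}{w}=0$ almost surely. Since $N$ has a countable dense subset, $e_0\perp N$ almost surely. If the variance were zero, then $Y\in N$ almost surely, because $e_1$ is a copy of $e_0$ independent of $Y$. This would give $\ip{e_0}{Y}=0$ almost surely, contradicting $\E\ip{e_0}{Y}=(1+\kappa)\sigma_1^2>0$.

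Finally, $\psi$ is odd, so $Z$ is symmetric and $\E[\max(Z,0)+\kappa\min(Z,0)]=(1-\kappa)\E|Z|/2$. This is positive when $k_{ra}>0$, since $\kappa<1$ and $|Z|\ge|Z_++Z_-|/2$.
\end{proof}

\end{document}
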